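\documentclass[11pt,a4paper]{amsart}
\usepackage[left=2.75cm,right=2.75cm,bottom=2.75cm,top=2.75cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\dx}{{\rm d}x}
\newcommand{\ds}{{\rm d}s}
\newcommand{\dsigma}{{\rm d}\sigma}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Undecidability of strong duality for convex relaxations]
{Undecidability of strong duality for convex relaxations\\of constrained variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two convex relaxations of a constrained variational problem, one over Lagrange multipliers and one over measures. Fantuzzi [arXiv:1906.12136] showed that their values agree if the range and the gradient of admissible functions are bounded. We prove that, if a single entry of the gradient is left unbounded, this strong duality can fail, and deciding whether it holds for rational data is $\Sigma^1_1$-complete. The examples are linear problems on the unit square with a fixed, large number of unknown functions. They are constrained by transport equations and affine boundary conditions, and their integrand is coercive with linear growth. In a one-parameter family of such problems, the set of parameters with strong duality is not Borel. These statements concern measures with finite first moments, as in the original formulation; under stronger moment conditions we prove that strong duality remains undecidable. We also construct a strongly convex quadratic problem on the unit cube, with inactive bounds and linear equality constraints with constant rational coefficients, for which both relaxations are exact but their value is not a computable number.
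\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Lower bounds on integral functionals are needed to certify that a computed state has nearly the least possible energy, or that an integral inequality holds. We consider such bounds for
\begin{equation}
L^* := \inf_{u\in\mathcal U} L[u], \qquad L[u]:=\int_X l(x,u,Du)\,\dx,
\end{equation}
where $X=(0,1)^n$ has faces $\partial X_1,\ldots,\partial X_{2n}$ and $\mathcal U$ is the set of all $u\in W^{1,\infty}(X;\R^m)$ with
\begin{equation}
\label{e:constraints}
\begin{gathered}
g(x,u,Du)=0,\quad u\in Y,\quad Du\in Z \quad\text{a.e. on } X,\\
h_i(x,u)=0 \quad\text{a.e. on }\partial X_i,\quad i=1,\ldots,2n.
\end{gathered}
\end{equation}
The functions $l$, $g$ and $h_i$ are continuous, and $g$ and $h_i$ may be vector-valued. The sets $Y\subseteq\R^m$ and $Z\subseteq\R^{m\times n}$ are closed, and $\mathcal U$ is always assumed to be nonempty.

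One way to bound $L^*$, which goes back to Valmorbida \textit{et al.}~\cite{VAP}, is to add a total divergence and multiples of the constraints to $l$, and then to minimize the integrand pointwise. We write $\DD$ for the best such bound. Another, due to Korda \textit{et al.}~\cite{KHL}, is to solve a linear program over measures, whose value we denote by $\PP$. Fantuzzi~\cite[Theorem~1]{F} proved that
\begin{equation}
\label{e:weak}
\DD\le\PP\le L^*,
\end{equation}
and that strong duality, $\DD=\PP$, holds if $Y$ and $Z$ are bounded. Fantuzzi and Tobasco~\cite[Theorem~4.2]{FT} later replaced boundedness with coercivity of power type. The second inequality in~\eqref{e:weak} can be strict~\cite{FT,KR}. For the first, Chernyavsky \textit{et al.}~\cite[section~1.2]{CBFG} reported knowing no example of a gap, and included it among the inequalities whose cases of equality remain to be characterized.

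This work shows that no characterization can be logically simpler than the definition. When $Y$ is bounded, any superlinear growth of $l$ in the gradient gives strong duality. For linear growth we construct problems in which $\DD=0$, while $\PP$ is $0$ or $1$ according to whether or not a given countable tree has an infinite branch. These are linear problems with $n=2$, a large but fixed $m$, bounded $Y$, and just one unbounded entry of $Du$. It follows that strong duality is $\Sigma^1_1$-complete for such problems with rational data. In particular, it is not equivalent to any condition built from a decidable test and finitely many quantifiers over the integers. It also follows that $\PP$ can be a non-Borel function of a parameter in the data. Both conclusions refer to the program in~\cite{F}, whose constraints require only first moments of the measures. If higher moments or compact support are imposed, as in~\cite{FT,HKKR}, we prove the weaker statement that neither strong duality nor its failure can always be certified by an algorithm.

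Our second result limits what can be added to the conclusion of~\cite{F} when its hypotheses hold. Polynomial multipliers then approximate $\DD$ as their degree grows, and one may ask for a rate, as obtained in~\cite{STL} for optimal control and volume computation. We give a problem with $n=3$, large $m$, the integrand $\abs{Du}^2-u_1$, inactive bounds, and linear equality constraints with constant rational coefficients, for which $\DD=\PP=L^*$ is uncomputable. No computable rate holds for this problem. Hierarchies without computable rates are known for quantum many-body systems~\cite{Xu}. Uncomputable solutions of the wave equation are classical~\cite{PR}, but there the computation is placed in a nonpolynomial initial datum.

The constructions combine several known ideas. Reflected characteristics turn hyperbolic boundary value problems into functional equations~\cite{John}, and we use them to produce dilation equations~\cite{DL}. Diophantine representations~\cite{Mat} are evaluated with matrix products, as in the theory of weighted automata~\cite{SS}. Recurrence conditions on paths are a standard source of $\Sigma^1_1$-hardness~\cite{Harel}. The second result uses Moore's representation of Turing machines by piecewise affine maps~\cite{Moore}, Grabowski's idea of detecting halting through the kernel of an operator~\cite{Grab}, and Specker's argument~\cite{Specker}. Duality gaps in general infinite-dimensional linear programs are, of course, well known~\cite{AN}.

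Section~\ref{s:relaxations} reviews the relaxations and section~\ref{s:dilation} describes the device common to both constructions. The two results are proved in sections~\ref{s:duality} and~\ref{s:quadratic}. Section~\ref{s:comments} contains further comments.

\section{Convex relaxations using multipliers and measures}
\label{s:relaxations}

Throughout this section $Y$ is a compact cube. We write $\Omega:=\overline X\times Y\times Z$ and $\Gamma_i:=\partial X_i\times Y$, and denote the outward unit normal by $\hat n$ and the surface measure by $\dsigma$.

\subsection{The two convex programs}
Given continuous multipliers $\phi$ on $\Omega$ and $\psi_i$ on $\Gamma_i$, and a field $\theta\in C^1(\overline X\times Y;\R^n)$, set
\begin{equation}
F:=l+\phi\cdot g+\nabla_x\cdot\theta+\trace(z\,D_y\theta),\qquad
G_i:=\psi_i\cdot h_i-\theta\cdot\hat n .
\end{equation}
Since $X$ and its faces have unit measure, the multiplier bound of~\cite{F} is
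\begin{equation}
\label{e:D}
\DD:=\sup_{\phi,\psi_i,\theta}\Big\{\inf_\Omega F+\sum_i\inf_{\Gamma_i}G_i\Big\}.
\end{equation}
The measure bound $\PP$ is the infimum of $\langle l,\mu\rangle$ over the set $\mathcal M$ of tuples of probability measures $\mu$ on $\Omega$ and $\nu_i$ on $\Gamma_i$ such that, for all multipliers,
\begin{equation}
\label{e:M}
\langle\phi\cdot g,\mu\rangle=0,\quad
\langle\psi_i\cdot h_i,\nu_i\rangle=0,\quad
\langle\nabla_x\cdot\theta+\trace(z\,D_y\theta),\mu\rangle=\sum_i\langle\theta\cdot\hat n,\nu_i\rangle .
\end{equation}
The first two conditions say that $\mu$ and $\nu_i$ are concentrated on $\{g=0\}$ and $\{h_i=0\}$. The integrals in the third exist for every $\theta$ precisely when $\langle\abs z,\mu\rangle<\infty$. No other moment condition is imposed.

\subsection{Superlinear growth}
The next statement adapts~\cite[Theorem~4.2]{FT} to our setting. We include it to show where the examples of section~\ref{s:duality} lie.

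\begin{proposition}
\label{p:superlinear}
If $l(x,y,z)/\abs z\to\infty$ uniformly as $\abs z\to\infty$ in $\Omega$, then $\DD=\PP$.
\end{proposition}

\begin{proof}
Fix $c>\DD$. Consider tuples of probability measures with $\langle l,\mu\rangle<\infty$, and multipliers $\Lambda=(\phi,\psi_i,\theta)$ with compactly supported $\phi$. Put $J_\Lambda:=\langle F,\mu\rangle+\sum_i\langle G_i,\nu_i\rangle$. Since $\abs{F-l}\le C_\Lambda(1+\abs z)$, each set $\{J_\Lambda\le c\}$ is tight and weakly closed, hence compact.

Suppose that these sets had empty intersection for $\Lambda_1,\ldots,\Lambda_k$. Separating the convex range of $(J_{\Lambda_1},\ldots,J_{\Lambda_k})$ from $(-\infty,c]^k$ would give a convex combination $\Lambda$ with $J_\Lambda\ge c$ everywhere. Evaluating at Dirac measures would then give $\DD\ge c$, which is false. By compactness, one tuple satisfies $J_\Lambda\le c$ for all $\Lambda$. An affine function of $\Lambda$ that is bounded above is constant, so this tuple is in $\mathcal M$ and $\langle l,\mu\rangle\le c$. Thus $\PP\le\DD$.
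\end{proof}

\subsection{Convex problems}
The following description of $\PP$ is due to Henrion \textit{et al.}~\cite[Corollary~3.2]{HKKR}. We repeat the argument because~\eqref{e:M} has a separate measure on each face.

\begin{proposition}
\label{p:convex}
Let $Z$ be convex, let $g$ and $h_i$ be affine in $(y,z)$, and let $l$ be convex in $(y,z)$ and bounded below on $\Omega$. Then $\PP$ is the infimum of $L[u]$ over all $u\in W^{1,1}(X;\R^m)$ that satisfy~\eqref{e:constraints}.
\end{proposition}

\begin{proof}
By the chain rule and the divergence theorem, the occupation and boundary measures of any such $u$ belong to $\mathcal M$. Conversely, take a tuple in $\mathcal M$, and let $\bar\mu$ and $\bar\nu_i$ be its $x$-marginals. Compactly supported fields $\theta(x)$ in~\eqref{e:M} show that $\bar\mu$ is a multiple of $\dx$ on $X$. The fields with components $(2x_j-1)^{2k+1}/(4k+2)$ tend uniformly to zero as $k\to\infty$, and their divergence is non-negative, and at least $1$ on $\partial X$. Hence $\bar\mu(\partial X)=0$ and $\bar\mu=\dx$. General fields $\theta(x)$ now give $\sum_i\hat n|_{\partial X_i}\,\bar\nu_i=\hat n\,\dsigma$. Taking the scalar product with $2x-(1,\ldots,1)$ yields $\sum_i\bar\nu_i=\dsigma$, so $\bar\nu_i$ is the surface measure on $\partial X_i$.

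Let $u(x)$ be the conditional mean of $y$ given $x$ under $\mu$. The fields $\theta=y_j\vartheta(x)$ show that $u\in W^{1,1}$, that $Du$ is the conditional mean of $z$, and that the trace of $u$ on $\partial X_i$ is the conditional mean of $y$ under $\nu_i$. Therefore $u$ satisfies~\eqref{e:constraints}, and $L[u]\le\langle l,\mu\rangle$ by Jensen's inequality.
\end{proof}

\section{Dilation equations using characteristics}
\label{s:dilation}

Let $\kappa\ge2$ be a power of two. For a letter $a\in\{0,\ldots,\kappa-1\}$ and a word $W=a_1\cdots a_j$ of length $\abs W=j\ge0$, define
\begin{equation}
\chi_a(s):=\frac{a+s}{\kappa},\qquad \chi_W:=\chi_{a_1}\circ\cdots\circ\chi_{a_j},\qquad I_W:=\chi_W([0,1]).
\end{equation}
Two intervals $I_W$ and $I_{W'}$ have disjoint interiors unless one word is a prefix of the other.

Let $n\in\{2,3\}$ and write $x=(x',x_n)$. A \textit{dilation system} for a vector-valued function $w$ on $[0,1]^{n-1}$ is a finite set of homogeneous linear equations between components of the functions $w\circ(\chi_{W_1}\times\cdots\times\chi_{W_{n-1}})$. The coefficients may be polynomials in $s$, and the equations must hold for all $s\in[0,1]^{n-1}$. We call a Lipschitz function \textit{normalized} if its components take values in $[0,1]$ and their first partial derivatives take values in $[-1,1]$.

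\begin{proposition}
\label{p:dilation}
For every dilation system there are transport equations
\begin{equation}
\label{e:transport}
\partial_{x_n}u_j=V_j\cdot\nabla_{x'}u_j,\qquad j=1,\ldots,m,
\end{equation}
with constant rational velocities, and homogeneous linear conditions on the faces of $X$, whose Lipschitz solutions $u$ are in linear bijection with the Lipschitz solutions $w$ of the system. Moreover:
\begin{enumerate}
\item[(i)] The first components of $u$ are those of $w(x')$, and $u$ is normalized if and only if $w$ is.
\item[(ii)] The coefficients of the boundary conditions are $0$, $\pm1$, and those of the system. Nothing else in the construction depends on the latter.
\item[(iii)] If $n=3$, then $\int_X\abs{Du}^2\dx=\gamma\int\abs{Dw}^2\ds$ for a rational constant $\gamma\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\delta_b(s)=(b+s)/2$ for $b\in\{0,1\}$, and extend this notation to binary words by composition. Each $\chi_W$ is of this form, so choose $\ell$ such that the system involves only binary words of length at most $\ell$. For each tuple $\omega=(\omega_1,\ldots,\omega_{n-1})$ of binary words of length at most $\ell$, let $p_\omega:=w\circ(\delta_{\omega_1}\times\cdots\times\delta_{\omega_{n-1}})$. Collect these functions in a vector $p$. The system becomes a set of pointwise linear equations $H(s)p(s)=0$. A function $p$ arises from some $w$ if and only if
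\begin{equation}
\label{e:consistency}
p_{\omega^{i,b}}(s)=p_\omega(s_1,\ldots,\delta_b(s_i),\ldots,s_{n-1})\qquad\text{whenever }\abs{\omega_i}<\ell,
\end{equation}
where $\omega^{i,b}$ is obtained by appending $b$ to $\omega_i$.

Let $u$ consist of one block $u^V$, of the same size as $p$, for each velocity $V$ among $0$, $\pm\mathbf e_i$ and $\pm\mathbf e_i/2$, $i<n$. Each block solves~\eqref{e:transport} with its own velocity. Require that all blocks agree on $\{x_n=0\}$, and call their common value $p$. For $V$ parallel to $\mathbf e_i$, require that $u^V=u^{-V}$ on $\{x_i=0\}$ and $\{x_i=1\}$. Following characteristics back to $\{x_n=0\}$, with at most one reflection, shows that these conditions are equivalent to
\begin{equation}
\label{e:blocks}
u^V(x)=\tilde p(x'+x_nV),
\end{equation}
where $\tilde p$ is the extension of $p$ that is even and $2$-periodic in each variable.

On the face $\{x_i=b\}$, let $s$ be $x'$ with its $i$th entry replaced by $\abs{b-x_n}$. Then $u^{\mathbf e_i}=p(s)$ and $u^{\mathbf e_i/2}=p(s_1,\ldots,\delta_b(s_i),\ldots,s_{n-1})$. Thus~\eqref{e:consistency} is the boundary condition $u^{\mathbf e_i}_{\omega^{i,b}}=u^{\mathbf e_i/2}_\omega$ on that face. Finally, impose $H(x')u^0=0$ on $\{x_n=0\}$. This gives the bijection and (ii), while (i) follows from~\eqref{e:blocks}.

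For (iii), note that $\int_0^1[f(s+c)+f(s-c)]\,\ds=2\int_0^1f\,\ds$ for even $2$-periodic $f$. The two blocks with velocities $\pm c\,\mathbf e_i$ therefore contribute $2\int(\abs{Dp}^2+c^2\abs{\partial_ip}^2)\,\ds$, and all nine blocks contribute $\frac{23}{2}\int\abs{Dp}^2\ds$. By a change of variables, the functions $p_\omega$ with $\abs{\omega_1}=i$ and $\abs{\omega_2}=j$ have total energy $\int(2^{j-i}\abs{\partial_1w}^2+2^{i-j}\abs{\partial_2w}^2)\,\ds$. Hence $\gamma=\frac{23}{2}\sum_{i,j=0}^{\ell}2^{i-j}$.
\end{proof}

\section{Duality}
\label{s:duality}

Let $\mathcal C$ be the class of problems on $X=(0,1)^2$ with the following properties. The differential constraints have the form~\eqref{e:transport}. The functions $h_i$ are affine in $y$ with coefficients polynomial in $x$. The set $Y$ is $[0,1]^m$, and $Z$ is a product of $2m-1$ copies of $[-1,1]$ and one copy of $[0,\infty)$. Finally, $l$ is a linear function of $(y,z)$ such that $l\ge\abs z-C$ on $\Omega$ for some constant $C$.

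\subsection{A linear problem that searches for paths}
View the positive integers as a binary tree in which $N$ has children $2N$ and $2N+1$. A \textit{path} is a set $\{N_0,N_1,\ldots\}$ with $N_0=1$ and $N_{j+1}\in\{2N_j,2N_j+1\}$ for all $j$. It is \textit{recurrent} if it contains infinitely many odd numbers. Let $E$ be a set of odd integers greater than $1$, let $\N=\{0,1,\ldots\}$, and let $Q(N,\xi)$ be a real polynomial in $1+k$ variables such that, for integers $N\ge1$,
\begin{equation}
\label{e:Q}
\inf_{\xi\in\N^k}Q(N,\xi)=0\ \text{ if }N\in E,\qquad
\inf_{\xi\in\N^k}Q(N,\xi)\ge1\ \text{ if }N\notin E.
\end{equation}
We build a problem whose admissible functions describe flows from the root that avoid $E$. The one unbounded derivative will force the flow along each ray $N,2N,4N,\ldots$ to tend to zero, without prescribing a rate.

Let $A=\{0,\ldots,k+1\}$ and $\bot=k+2$. For $a\in A$ define affine maps $\Phi_a$ by
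\begin{equation}
\Phi_0(N,\xi)=(2N,\xi),\qquad \Phi_1(N,\xi)=(2N+1,\xi),\qquad \Phi_{1+i}(N,\xi)=(N,\xi+\mathbf e_i),
\end{equation}
where $i=1,\ldots,k$. Let $\mathbf m(N,\xi)$ be the vector of all monomials up to some degree no smaller than $\deg Q$, and write $Q=\mathbf c\cdot\mathbf m$. There are integer matrices $T_a$ with $\mathbf m\circ\Phi_a=T_a\mathbf m$. Choose a power of two $\kappa\ge k+3$ that bounds the $\ell^\infty$ operator norms of these matrices, and a number $M\ge1+\|\mathbf c\|_1$. Consider the following dilation system for $w=(t,\rho,r,\eta)$, where $t$, $\rho$, $r$ are scalar and $\eta$ has the size of $\mathbf m$:
\begin{subequations}
\label{e:system}
\begin{gather}
t\circ\chi_0=t,\qquad Mr=\mathbf c\cdot\eta-\rho,\label{e:sys-a}\\
\rho\circ\chi_\bot=\kappa^{-2}s(1-s)\,t,\qquad \eta\circ\chi_\bot=\kappa^{-2}s(1-s)\,t\,\mathbf m(1,0),\label{e:sys-b}\\
\rho\circ\chi_0+\rho\circ\chi_1=\kappa^{-2}\rho,\qquad \rho\circ\chi_a=\kappa^{-2}\rho\quad(2\le a\le k+1),\label{e:sys-c}\\
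\eta\circ\chi_a=\kappa^{-2}T_a\eta\quad(a\in A).\label{e:sys-d}
\end{gather}
\end{subequations}
For a word $W=a_1\cdots a_j$ over $A$, put
\[
(N_W,\xi_W):=\Phi_{a_1}\circ\cdots\circ\Phi_{a_j}(1,0),\qquad \beta_W(s):=\kappa^{-2\abs W-2}s(1-s).
\]
In any continuous solution $t$ is constant, because $t(s)=t(\kappa^{-j}s)\to t(0)$. Induction on $\abs W$ gives
\begin{equation}
\label{e:eta}
\eta\circ\chi_{W\bot}=t\,\beta_W\,\mathbf m(N_W,\xi_W).
\end{equation}

Apply Proposition~\ref{p:dilation} to~\eqref{e:system}, so that $t$ and $\rho(x_1)$ become components of $u$. Add two more components $v$ and $\hat r$, subject to $\partial_{x_2}v=\partial_{x_2}\hat r=0$ and
\begin{equation}
\label{e:v}
v=0\text{ on }\{x_1=0\},\qquad v=1\text{ on }\{x_1=1\},\qquad 4\hat r=x_1^2v-\rho\text{ on }\{x_2=0\}.
\end{equation}
Restrict all components to $[0,1]$ and all derivatives to $[-1,1]$, except that $\partial_{x_1}v\in[0,\infty)$. The objective is
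\begin{equation}
L[u]=\int_X(\partial_{x_1}v-t)\,\dx .
\end{equation}
We call this problem $\mathcal V(Q)$. The choice $w=0$, $v=x_1$, $\hat r=x_1^3/4$ is admissible, so $\mathcal V(Q)$ is in $\mathcal C$ and has $L^*\le1$, whether or not~\eqref{e:Q} holds.

\begin{proposition}
\label{p:paths}
Assume~\eqref{e:Q}. Then $\mathcal V(Q)$ has $\DD=0$. It has $\PP=0$ if some recurrent path avoids $E$, and $\PP=L^*=1$ otherwise. If some path with only finitely many even elements avoids $E$, then $L^*=0$.
\end{proposition}

\begin{proof}
\textit{Solutions from paths.} Let $\mathcal N$ be any path that avoids $E$. The intervals $I_{W\bot}$, with $W$ a word over $A$, have disjoint interiors. Set $t=1$, define $\eta$ on these intervals by~\eqref{e:eta}, and define $\rho$ on them by
\begin{equation}
\rho\circ\chi_{W\bot}=\beta_W\,\mathbf 1_{\mathcal N}(N_W).
\end{equation}
Let both vanish elsewhere, and define $r$ by~\eqref{e:sys-a}. These functions solve~\eqref{e:system} because $\mathbf 1_{\mathcal N}(N)=\mathbf 1_{\mathcal N}(2N)+\mathbf 1_{\mathcal N}(2N+1)$. They vanish at the endpoints of each $I_{W\bot}$, apart from $t$. Since this interval has length $\kappa^{-\abs W-1}$ and the entries of $\mathbf m(N_W,\xi_W)$ lie in $[0,\kappa^{\abs W}]$, both $\rho$ and $\eta$ are normalized. We have $r\ge0$ because $Q(N,\xi)\ge\mathbf 1_{\mathcal N}(N)$ by~\eqref{e:Q}, so $r$ is normalized by the choice of $M$.

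Write $W=0^jW'$, where $W'$ is empty or begins with a nonzero letter. On $I_{W\bot}$ we have $\kappa^{-j-1}\le s\le\kappa^{-j}$, and so
\begin{equation}
\label{e:ratio}
\frac{\rho(s)}{s^2}\le\kappa^{-2\abs{W'}}\,\mathbf 1_{\mathcal N}(2^jN_{W'})\le1 .
\end{equation}

\textit{The value of $\DD$.} Let $y_v$ and $y_t$ be the coordinates of $y$ that correspond to $v$ and $t$. Take $\theta=(-y_v,0)$ and $\phi=0$. Give the first two conditions in~\eqref{e:v} the multipliers $1$ and $-1$, and all other conditions the multiplier $0$. Then $F=-y_t\ge-1$, while $G_i=1$ on $\{x_1=1\}$ and $G_i=0$ on the other sides. Hence $\DD\ge0$.

For the reverse inequality, use the solution $w$ constructed from the path $\{1,2,4,\ldots\}$, which avoids $E$. Complete it to a Lipschitz function $u_\varepsilon$ by setting $v=\min(1,x_1/\varepsilon)$ and $\hat r=(x_1^2-\rho)/4$, where $0<\varepsilon<1$. By~\eqref{e:ratio}, $u_\varepsilon$ satisfies every constraint except the last one in~\eqref{e:v}, which fails only for $x_1<\varepsilon$ and by at most $\varepsilon^2$. Also $L[u_\varepsilon]=0$. For any multipliers, integrating $F$ and $G_i$ along $u_\varepsilon$ and using the divergence theorem gives
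\begin{equation}
\inf_\Omega F+\sum_i\inf_{\Gamma_i}G_i\le L[u_\varepsilon]+\sum_i\int_{\partial X_i}(\psi_i\cdot h_i)(x,u_\varepsilon)\,\dsigma .
\end{equation}
Each $\psi_i$ is bounded on the compact set $\Gamma_i$, so the right-hand side tends to $0$ with $\varepsilon$. Hence $\DD=0$.

\textit{Recurrent paths give $\PP=0$.} Suppose that $\mathcal N$ is recurrent and avoids $E$. For each $N$ it contains $2^jN$ for only finitely many $j$, since otherwise it would end with the ray $N,2N,4N,\ldots$. There are finitely many words $W'$ of each length, so~\eqref{e:ratio} shows that $\rho(s)/s^2\to0$ as $s\to0$. Thus $\max\{s,\rho(s)/s^2\}$ extends to a continuous function from $[0,1]$ to $[0,1]$ that fixes both endpoints. Let $v$ be its least concave majorant. Then $v$ is nondecreasing and absolutely continuous, with $v(0)=0$, $v(1)=1$ and $sv'(s)\le v(s)\le1$. It follows that $0\le(s^2v)'\le3$, so $\hat r=(s^2v-\rho)/4$ is normalized. We obtain $u\in W^{1,1}$ that satisfies all constraints and has $L[u]=0$. Proposition~\ref{p:convex} and~\eqref{e:weak} give $\PP=0$.

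If $\mathcal N$ has only finitely many even elements, then~\eqref{e:ratio} shows that $\rho$ vanishes near $0$. In this case $v$ is Lipschitz, so $u\in\mathcal U$ and $L^*=0$.

\textit{If $\PP<1$ there is a recurrent path.} By Proposition~\ref{p:convex}, some $u\in W^{1,1}$ satisfies the constraints and has $L[u]<1$. Its components other than $v$ are Lipschitz, so they come from a normalized solution of~\eqref{e:system}. The component $v$ is an absolutely continuous function of $x_1$ with $v(0)=0$ and $v(1)=1$. Hence $L[u]=1-t$ and $t>0$. Since $\hat r\ge0$, we also have $\rho(s)\le s^2v(s)$ on $[0,1]$.

Each $N\ge1$ equals $N_W$ for exactly one word $W$ over $\{0,1\}$. Put $s_N:=\chi_{W\bot}(\frac12)$ and define $\pi_N\ge0$ by $\rho(s_N)=t\beta_W(\frac12)\pi_N$. Equations~\eqref{e:sys-b} and~\eqref{e:sys-c} give
\begin{equation}
\label{e:flow}
\pi_1=1,\qquad \pi_N=\pi_{2N}+\pi_{2N+1}.
\end{equation}
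Given $\xi\in\N^k$, choose a word $U$ over $\{2,\ldots,k+1\}$ with $\xi_{UW}=\xi$. By~\eqref{e:sys-c} and~\eqref{e:eta}, the value of $Mr$ at $\chi_U(s_N)$ is $t\beta_{UW}(\frac12)[Q(N,\xi)-\pi_N]$. Thus $\pi_N\le Q(N,\xi)$ for all $\xi$, and $\pi$ vanishes on $E$. Next, $s_{2^jN}=\kappa^{-j}s_N$, so the inequality $\rho\le s^2v$ gives
\begin{equation}
t\beta_W(\tfrac12)\,\pi_{2^jN}\le s_N^2\,v(\kappa^{-j}s_N)\to0\qquad\text{as }j\to\infty .
\end{equation}
Together with~\eqref{e:flow}, this implies $\pi_N=\sum_{j\ge1}\pi_{2^jN+1}$. Every node with $\pi>0$ therefore has an odd proper descendant with $\pi>0$, and by~\eqref{e:flow} the nodes between them also have $\pi>0$. Starting from the root and repeating this step produces a recurrent path that avoids $E$. If there is no such path, we conclude that $1\le\PP\le L^*\le1$.
\end{proof}

\subsection{The complexity of strong duality}
A \textit{tree on $\N$} is a set of finite sequences in $\N$ that is closed under taking initial segments. We use three classical results.

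First, the trees with an infinite branch form a non-Borel subset of the space of all trees with the product topology~\cite[Theorem~27.1]{Kechris}. Second, a set $S\subseteq\N$ is called $\Sigma^1_1$ if it is defined by an arithmetical condition preceded by an existential quantifier over integer sequences. By Kleene's normal form, this holds if and only if there are trees $\mathcal T_e$, decidable uniformly in $e$, such that $e\in S$ exactly when $\mathcal T_e$ has an infinite branch~\cite[chapter~16]{Rogers}. This class properly contains the arithmetical sets. Among the latter are the $\Sigma^0_2$ sets $\{e:\exists i\,\forall j\ P(e,i,j)\}$ with decidable $P$. Third, by the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem, every computably enumerable set of tuples in $\N$ is a coordinate projection of the set of non-negative integer zeros of an integer polynomial~\cite{Mat}.

The following is our main result. In each of its families the parameter enters only the boundary conditions, and does so polynomially.

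\begin{theorem}
\label{t:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\Sigma^1_1$ set $S\subseteq\N$ there is a family of problems in $\mathcal C$ with rational data and a parameter $e\in\N$ such that $\DD=0$ for all $e$, $\PP=0$ for $e\in S$, and $\PP=1$ for $e\notin S$. Strong duality for problems in $\mathcal C$ with rational data is $\Sigma^1_1$-complete.
\item[(b)] If $S$ is $\Sigma^0_2$, the family in {\rm(a)} can be chosen so that $\PP=L^*$ for all $e$.
\item[(c)] There is a family of problems in $\mathcal C$ with a parameter $\tau\in[0,1]$ for which neither the set $\{\tau:\PP=\DD\}$ nor the function $\tau\mapsto\PP$ is Borel.
\end{enumerate}
\end{theorem}

\begin{proof}
Every odd integer greater than $1$ has a unique binary expansion $1\,0^{i_1}1\cdots0^{i_j}1$ with $j\ge1$. Given a tree $\mathcal T$ on $\N$, let $E(\mathcal T)$ consist of those for which $(i_1,\ldots,i_j)\notin\mathcal T$. Moving to a child appends one binary digit, so the recurrent paths that avoid $E(\mathcal T)$ correspond exactly to the infinite branches of $\mathcal T$.

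(a) Take trees $\mathcal T_e$ that represent $S$. By the DPRM theorem there is an integer polynomial $R$ such that $N\in E(\mathcal T_e)$ if and only if $R(e,N,\xi)=0$ for some $\xi\in\N^k$. Then $Q_e:=R(e,\cdot,\cdot)^2$ satisfies~\eqref{e:Q}. We may use the same $\mathbf m$ and $\kappa$ for all $e$. The vector $\mathbf c$ has integer entries that are polynomials in $e$, so we may take $M=1+\|\mathbf c\|_2^2$. Proposition~\ref{p:paths} gives the stated values for $\mathcal V(Q_e)$, and hence $\Sigma^1_1$-hardness.

It remains to check that strong duality is a $\Sigma^1_1$ property. By Proposition~\ref{p:convex}, it holds if and only if there is a sequence of feasible functions $u\in W^{1,1}$, multipliers, and rational lower bounds $b$ for $F$ and $c_i$ for $G_i$, along which $L[u]-b-\sum_ic_i\to0$. Describe each function by a sequence of rational polynomials that converges at a prescribed rate: in $W^{1,1}$ for $u$, in $C^1$ for $\theta$, uniformly for $\psi_i$, and locally uniformly for $\phi$. One integer sequence encodes all of these. The Cauchy conditions, the vanishing of the $L^1$ residuals of the constraints, the lower bounds at rational points, and the final limit are all arithmetical conditions on that sequence.

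(b) Let $S=\{e:\exists i\,\forall j\ P(e,i,j)\}$. Let $\mathcal T_e$ contain the empty sequence and each sequence $(i,0,\ldots,0)$ with $j$ trailing zeros such that $P(e,i,j')$ holds for all $j'\le j$. These trees represent $S$, and every infinite branch corresponds to a path with finitely many even elements. Proposition~\ref{p:paths} gives $L^*=\PP=0$ for $e\in S$ and $L^*=\PP=1$ otherwise.

(c) Let $\mathcal S$ be the decidable set of triples $(N,\xi_1,\xi_2)\in\N^3$ such that $\xi_1\ge4^{N+1}$ and $4^N\xi_2/\xi_1$ lies in $[\frac23,\frac53]$ modulo $4$. Take an integer polynomial $R(N,\xi)$ whose zeros project onto $\mathcal S$, and put
\begin{equation}
Q_\tau(N,\xi):=R(N,\xi)^2+(\xi_1\tau-\xi_2)^2 .
\end{equation}
We consider $\mathcal V(Q_\tau)$ with the same $\mathbf m$, $\kappa$ and $M$ for all $\tau\in[0,1]$.

Let $\tau=\tau(\mathcal T):=\sum_{N\in E(\mathcal T)}4^{-N}$. We claim that $Q_\tau$ satisfies~\eqref{e:Q} with $E=E(\mathcal T)$. If $N\notin E$, then $4^N\tau\in[0,\frac13]$ modulo $4$. At a zero of $R$ we then have $\abs{\xi_1\tau-\xi_2}\ge4^{-N}\xi_1/3>1$, and elsewhere $R^2\ge1$. If $N\in E$, then $4^N\tau\in[1,\frac43]$ modulo $4$. For any $\varepsilon\in(0,1)$, Dirichlet's approximation theorem provides $\xi_1\ge4^{N+1}$ and $\xi_2\ge0$ with $\abs{\xi_1\tau-\xi_2}<\varepsilon$. Then $4^N\xi_2/\xi_1$ is within $\frac14$ of $4^N\tau$, so $(N,\xi_1,\xi_2)\in\mathcal S$, and $Q_\tau<\varepsilon^2$ for a suitable choice of the other variables. This proves the claim.

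The map $\mathcal T\mapsto\tau(\mathcal T)$ is continuous. By Proposition~\ref{p:paths}, the preimages of $\{\PP=\DD\}$ and of $\{\PP=0\}$ both equal the set of trees with an infinite branch. Neither set can therefore be Borel.
\end{proof}

\begin{remark}
Requiring the measures in $\mathcal M$ to have finite moments of order $p>1$, or compact support, gives a value between $\PP$ and $L^*$. Part (b) therefore applies to all these variants. The halting set and its complement are both $\Sigma^0_2$, so in every variant neither the problems with strong duality nor those without it can be enumerated by an algorithm.
\end{remark}

\begin{remark}
The dual programs in~\cite{CBFG,FT} impose their inequalities only on the zero sets of the constraints, and allow the lower bounds to depend continuously on $x$. The proof that $\DD\le0$ applies to them too, because the traces of $u_\varepsilon$ are bounded and satisfy all boundary conditions outside a segment of length $\varepsilon$. Those programs thus also have duality gaps. In particular, the coercivity exponent $q$ in~\cite[Theorem~4.2]{FT} must exceed $1$, a restriction that is not explicit in the version we cite.
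\end{remark}

\section{Approximating the common value}
\label{s:quadratic}

We now return to bounded $Y$ and $Z$. Let $\DD_d$ be the value of~\eqref{e:D} when the multipliers are polynomials of degree at most $d$. Then $\DD_d\to\DD$ by polynomial approximation, and the degree-$d$ sum-of-squares bound in~\cite[section~2.2]{F} is at most $\DD_d$. Recall that a real number is \textit{computable} if an algorithm approximates it to any requested accuracy.

\begin{theorem}
\label{t:quadratic}
On $X=(0,1)^3$ there are transport equations~\eqref{e:transport} and homogeneous linear conditions on the faces, all with constant rational coefficients, such that the minimum of
\begin{equation}
\label{e:quadratic}
L[u]=\int_X\big(\abs{Du}^2-u_1\big)\,\dx
\end{equation}
over their Lipschitz solutions is not computable, and is attained by a normalized function. If $Y=[-B,B]^m$ and $Z=[-B,B]^{m\times3}$ for a rational $B\ge1$, this minimum equals $L^*=\PP=\DD$, and no computable function $d(k)$ satisfies $\DD-\DD_{d(k)}\le2^{-k}$ for all $k$.
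\end{theorem}

\begin{proof}
\textit{A machine.} A two-stack machine has a finite set of states $\mathcal Q$ and finitely many rules $(q,a,b)\to(q',U,U')$, at most one for each left-hand side. Here $a$ and $b$ are letters, and $U$ and $U'$ are words of length at most $3$. The rule sends the configuration $(q,aW,bW')$ to $(q',UW,U'W')$, and the machine halts when no rule applies. Such a machine simulates a Turing machine step by step, by storing the two halves of the tape as words that end in a marker $\bot$ used nowhere else. We number the letters so that $\bot=2$, and take a power of two $\kappa\ge4$ large enough for the alphabet.

Fix a computably enumerable, undecidable set $K\subseteq\N$. Take a Turing machine that, started in $(q_1,\bot,0^j\bot)$, writes down the elements of $K$ in turn and halts if it finds $j$. Let it keep the $j$ input squares marked and never mark any other square. Runs with different inputs then have no configuration in common. No run repeats a configuration, because $K$ is infinite. Add a new state $q_0$ and, for every letter $b$, the rules
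\[
(q_0,0,b)\to(q_0,\emptyset,0b),\qquad (q_0,\bot,b)\to(q_1,\bot,b).
\]
We call $(q_0,0^ja,\bot)$ an \textit{initial} configuration if $a\ne0$. Its run is infinite exactly when $a=\bot$ and $j\notin K$.

The \textit{cell} of $(q,W,W')$ is $\{q\}\times I_W\times I_{W'}$. The initial cells tile $\{q_0\}\times[0,1]\times I_\bot$ up to a null set. No configuration occurs twice among the runs from initial configurations. For a given state and stack, none of the words that occur is a proper prefix of another. Hence the cells of all these configurations have disjoint interiors.

\textit{A dilation system.} Each rule defines the affine bijection $(\chi_U\circ\chi_a^{-1})\times(\chi_{U'}\circ\chi_b^{-1})$ from the cell of $(q,a,b)$ onto that of $(q',U,U')$. It maps the cell of any configuration to which the rule applies onto the cell of its successor. Given a function $\zeta$ on $\mathcal Q\times[0,1]^2$, carry its restriction to the cell of $(q,a,b)$ along this bijection and extend the result by zero. Let $\mathcal R\zeta$ be the sum of these functions over all rules. If there are $J$ rules, put $\lambda=1/(2\kappa^2J)$, so that $\lambda\mathcal R$ is a contraction on $L^\infty$.

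Let $w=(\rho,\zeta)$, where $\zeta$ has one component for each state, and identify $\rho$ with a function supported on $\{q_0\}\times[0,1]^2$. We require that, almost everywhere,
\begin{equation}
\label{e:machine}
\begin{gathered}
\rho=0\text{ outside }[0,1]\times I_\bot,\qquad \zeta=\rho+\lambda\mathcal R\zeta,\\
\zeta=0\text{ on the cell of each }(q,a,b)\text{ that has no rule.}
\end{gathered}
\end{equation}
Composing with $\chi_W\times\chi_{W'}$ for all words of length $3$ shows that, for continuous $w$, this is a dilation system with constant rational coefficients. The constraints in the theorem are obtained from it by Proposition~\ref{p:dilation}, with $u_1=\rho(x')$.

The first line of~\eqref{e:machine} gives $\zeta=\sum_{i\ge0}\lambda^i\mathcal R^i\rho$. On the cell reached after $i$ steps of a run, $\zeta$ is therefore $\lambda^i$ times a rescaled copy of $\rho$ on the initial cell, and $\zeta$ vanishes outside these cells. The second line holds exactly when $\rho$ vanishes on every initial cell whose run halts. The closed rectangles $R_j:=I_{0^j\bot}\times I_\bot$ are pairwise disjoint and lie in $(0,1)^2$. For a continuous solution, then, $\rho$ vanishes outside the interiors of the $R_j$ with $j\notin K$. Conversely, every Lipschitz $\rho$ with this property gives a Lipschitz solution, which is normalized if $\rho$ is. Indeed, the copies vanish on the boundaries of their cells, and each step multiplies their derivatives by at most $\lambda\kappa^2\le\frac12$.

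\textit{The minimum.} Let $\Delta_{ij}$ be the change in $\abs W-\abs{W'}$ during the first $i$ steps of the run from $(q_0,0^j\bot,\bot)$. For every $j\in\N$ put
\[
\alpha_j^\pm:=\gamma\Big(1+\sum_{i}\lambda^{2i}\kappa^{\pm\Delta_{ij}}\Big)\ge1,
\]
where the sum starts at $i=0$ and ends if the run halts. Since $\abs{\Delta_{ij}}\le3i$ and $\lambda^2\kappa^3\le\frac14$, these numbers are computable uniformly in $j$. Proposition~\ref{p:dilation}(iii) and a change of variables on each cell give
\begin{equation}
\label{e:decoupled}
L[u]=\sum_{j\notin K}\int_{R_j}\big(\alpha_j^+\abs{\partial_1\rho}^2+\alpha_j^-\abs{\partial_2\rho}^2-\rho\big)\,\ds .
\end{equation}
For every $j\in\N$, the integral over $R_j$ is minimized, among functions vanishing on $\partial R_j$, by the solution $\rho_j$ of $-2(\alpha_j^+\partial_1^2+\alpha_j^-\partial_2^2)\rho_j=1$. Comparison with parabolas in each variable gives $0\le\rho_j\le\dist(\cdot,\partial R_j)$. The maximum principle for $\rho_j(\cdot+h)-\rho_j$ on $R_j\cap(R_j-h)$ then shows that $\rho_j$ is $1$-Lipschitz. The minimum of the integral is $-\epsilon_j$, where $\epsilon_j=\frac12\int\rho_j\,\ds\in(0,\kappa^{-j}]$. The double sine series of $\rho_j$ shows that $\epsilon_j$ is computable uniformly in $j$.

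Thus~\eqref{e:decoupled} is minimized by the normalized function $\rho=\sum_{j\notin K}\rho_j$, and the minimum is $-\sum_{j\notin K}\epsilon_j$. Suppose that this number were computable. Since $\sum_{j\in\N}\epsilon_j$ is computable, $\sum_{j\in K}\epsilon_j$ would be too. Given $i$, list $K$ until either $i$ appears or the part of the last sum not yet listed is seen to be smaller than $\epsilon_i$. This procedure would decide $K$, which is impossible.

\textit{The relaxations.} The minimizer satisfies the bounds $Y$ and $Z$, so the minimum equals $L^*$. Proposition~\ref{p:convex} gives $\PP=L^*$ because $Z$ is bounded, and $\DD=\PP$ by~\cite[Theorem~1]{F}. Finally, $\DD_d$ is finite and is defined by a first-order formula over the reals with rational coefficients. It is therefore computable uniformly in $d$ by Tarski's decision procedure~\cite{Tarski}. A function $d(k)$ as in the statement would make $\DD$ computable.
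\end{proof}

\section{Further comments}
\label{s:comments}

For bounded $Y$, the bound on the gradient assumed in~\cite{F} can be traded for superlinear growth of the integrand, but not for linear growth. In our examples the multiplier program is solved by affine multipliers, so all the complexity lies in the program over measures. By Theorem~\ref{t:main}(c), no redesign of the semidefinite hierarchies can recover its value in general. If the data of a semidefinite program are polynomial in $\tau$, its value is a semialgebraic function of $\tau$, and iterated limits of sequences of such functions are Borel.

The number of unknown functions in both theorems is fixed but very large, and we have not tried to reduce it. The boundary conditions are also overdetermined, so the examples say nothing about problems constrained only by a well-posed evolution. We do not know whether Theorem~\ref{t:main} has an analogue for scalar linear problems, or whether Theorem~\ref{t:quadratic} holds on the square. The exact complexity of strong duality for measures with finite moments of order $p>1$ is also left open.

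\end{document}
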